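# A sharp threshold for exact semidefinite descriptions of semi-infinite constraints that are quadratic on a polyhedral cone

Claude

*Autonomous unpublished manuscript*

**Abstract** We study constraints $z^TM(x)z\ge0$, where the index $z$ runs over a polyhedral cone and $M(x)$ is affine in the decision variable $x$. The *coupling rank* of such a constraint is the least codimension of a subspace of indices on which the quadratic form does not depend on $x$. We prove that every constraint of coupling rank at most two is equivalent, with auxiliary variables, to finitely many linear matrix inequalities of order at most four. The dimension is arbitrary, and neither convexity in the index nor a constraint qualification is needed. The number of inequalities may be very large. For coupling rank three, a semidefinite description can fail to exist already with a five-dimensional index. For copositive matrices with a prescribed principal block, we determine exactly when such a description exists.

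**Keywords** Semi-Infinite Programming (SIP), Semidefinite Programming (SDP), Copositive Programming, Linear Matrix Inequality (LMI).

**AMS 2010 subject classifications** 90C34, 90C22, 90C20, 15B48, 14P10.

## 1. Introduction

A problem of Semi-Infinite Programming (SIP) has finitely many variables and infinitely many constraints [12]. A basic question is whether the infinite system can be replaced exactly by a finite convex system of a standard type. If it can, the duality theory of the finite problem applies, whether or not the index set is compact.

Kostyukova, Tchemisova and Kurdina [14] studied convex problems with constraints

$$\rho\le \tfrac12t^TDt+(c-A^Tx)^Tt\quad\forall t\in T,\tag{1}$$

where $T$ is a polyhedral cone and $D$ is nonnegative on $T$ but possibly indefinite. They obtained an existence theorem and an optimality criterion without a constraint qualification, and named copositive programming as a further target. What distinguishes (1) from a general copositive constraint is that the variables $(x,\rho)$ do not enter $D$. After homogenization they occupy one row and one column of the matrix. We ask how many rows and columns they may occupy before an exact semidefinite description is lost.

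The known results concern the two ends of this scale. A copositive matrix of order at most four is *SPN*, that is, the sum of a positive semidefinite and a nonnegative matrix [8]. Together with triangulation, this settles polyhedral cones of dimension at most four [2]. Following Scheiderer's counterexamples to the Helton–Nie conjecture [17], Bodirsky, Kummer and Thom [7] proved that the full copositive cone of order five or more has no semidefinite description.

At the other end, a copositive matrix with a positive semidefinite principal block of codimension one is SPN [18, Lemma 3.1]. Santana and Dey [16] proved that the convex hull of one quadratic equation over a polytope is second-order cone representable. This covers one variable row on a polytope.

Other exactness results in high dimension require ordered entries [5] or sparsity [13, 18]. Simplicial partitions certify a given strictly copositive matrix [19], but the partition depends on the matrix. With two variable rows the SPN test itself fails: a copositive matrix of order six with a diagonal principal block of order four need not be SPN [9].

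We prove that two variable rows and columns nevertheless always admit an exact semidefinite description, in every dimension and on every polyhedral cone. Three do not.

Section 2 states the problem, and Section 3 reduces it to cones of a standard shape. Section 4 proves the positive result. Section 5 proves the negative result and the classification. Examples and conclusions are given in Sections 6 and 7. The Appendix proves the rounding procedure on which Section 4 rests.

## 2. Problem statement

We identify quadratic forms with symmetric matrices. Given a polyhedral cone $K\subset\mathbb R^p$, consider the problem

$$\min_{x\in\mathbb R^n}c^Tx\quad\text{s.t.}\quad z^T\Big(M_0+\sum_{i=1}^nx_iM_i\Big)z\ge0\quad\forall z\in K.\tag{2}$$

Its **coupling rank** is the least codimension of a subspace $L\subset\mathbb R^p$ on which the forms $M_1,\dots,M_n$ vanish. The homogenization of (1) has coupling rank at most one.

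For a quadratic form $q$ on a subspace $L$, put

$$\mathcal C(K,L,q)=\{\text{quadratic forms } f \text{ on }\mathbb R^p:\ f|_L=q,\ f\ge0\text{ on }K\}.$$

The feasible set of (2) is an affine preimage of $\mathcal C(K,L,M_0|_L)$. For a polyhedral cone $T\subset\mathbb R^m$ and a form $D$ on $\mathbb R^m$, put

$$\mathcal C_k(D,T)=\mathcal C(\mathbb R^k_+\times T,\ \{0\}\times\mathbb R^m,\ D).$$

Thus $\mathcal C_k(D,\mathbb R^m_+)$ consists of the copositive matrices with principal block $D$ and $k$ free rows and columns.

A set is **semidefinite representable** (SDR) if it is an affine image of the solution set of finitely many LMIs. Finite intersections, affine images and affine preimages preserve this property.

Our aims are:

- to prove that $\mathcal C(K,L,q)$ is SDR whenever $\operatorname{codim}L\le2$;
- to prove that this can fail for $\operatorname{codim}L=3$;
- to decide, for every $k$, $D$ and pointed $T$, whether $\mathcal C_k(D,T)$ is SDR.

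## 3. Reduction to standard cones

The first lemma removes the indefinite part of $q$. Passing to faces in this way is classical in quadratic programming (cf. [10, 16]). Condition (3) below corresponds to relation (10) of [14].

Call a face $\Gamma$ of $K$ *regular* if $q$ is positive definite on $L\cap\operatorname{span}\Gamma$. This includes the case where that subspace is zero.

**Lemma 1**

Let $K$ be pointed and $q\ge0$ on $K\cap L$. A form $f(z)=z^TMz$ with $f|_L=q$ is nonnegative on $K$ iff it is nonnegative on all regular faces and

$$z^TMd\ge0\quad\text{for all } z\in K\text{ and all } d\in K\cap L\text{ with }q(d)=0.\tag{3}$$

Moreover, (3) is equivalent to finitely many linear inequalities in $M$.

*Proof.* Condition (3) is necessary, because $f(d+\lambda z)\ge0$ for small $\lambda>0$.

Conversely, assume both conditions. Suppose that $f(z)<0$, with $z$ in the relative interior of a face $\Gamma$ of least possible dimension. This face is not regular, so $q(d)\le0$ for some nonzero $d\in L\cap\operatorname{span}\Gamma$. Then $f$ is concave on the line $z+\mathbb Rd$.

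If neither $d$ nor $-d$ belongs to $\Gamma$, the line meets $\Gamma$ in a segment, and $f$ is negative at an endpoint. If, say, $d\in\Gamma$, then $q(d)=0$. By (3), $f$ does not increase as we move from $z$ in the direction $-d$ to the relative boundary of $\Gamma$. Both cases contradict the choice of $\Gamma$.

Finally, if a zero of $q$ lies in the relative interior of a face of $K\cap L$, then $q$ is positive semidefinite on the span of that face. Hence the zeros of $q$ in $K\cap L$ form a finite union of polyhedral cones. It suffices to impose (3) on their generators and those of $K$. □

Consider $\mathbb R^{2+m}$ with coordinates $(s_1,s_2,t_1,\dots,t_m)$. Fix $I\subset\{1,\dots,m\}$ and, for each $l\in I$, a coordinate $\sigma_l\in\{s_1,s_2\}$. The associated *standard cones* are

$$B(\delta)=\{(s,t):\ s\ge0,\ t\ge0,\ t_l\le\delta\sigma_l,\ l\in I\},\qquad\delta>0.$$

**Lemma 2**

Let $\operatorname{codim}L\le2$. There are constants $0<\alpha\le\beta$ with the following property. For every $\delta_0\in(0,1]$ there are finitely many linear maps $\Phi:\mathbb R^{2+m}\to\mathbb R^p$, each with its own $m\le p$ and its own standard cones, such that

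$$\Phi(B(1))\subset K,\qquad K=\bigcup_\Phi\Phi(B(\delta_0)),$$

$$\Phi(0,t)\in L,\qquad\alpha\|t\|\le\|\Phi(0,t)\|\le\beta\|t\|.$$

*Proof.* Since $K$ is a finite union of pointed polyhedral cones, we may suppose it pointed. Write $L=\ker S$ with $S:\mathbb R^p\to\mathbb R^2$. Divide the plane into sectors of angle less than $\pi$ by finitely many rays, including the nonzero images of the extreme rays of $K$.

Let $\Sigma$ be a sector, generated by $r_1,r_2$. Every extreme ray of $K\cap S^{-1}(\Sigma)$ is mapped into the boundary of $\Sigma$, since otherwise it would be an extreme ray of $K$ mapped into the interior. By Carathéodory's theorem, we may therefore suppose that $K$ is generated by a linearly independent set $G_0\cup G_1\cup G_2$, where $S=0$ on $G_0$ and $S=r_a$ on $G_a$, $a=1,2$.

If $G_a\neq\emptyset$, each point of $\operatorname{conv}G_a$ has a barycentric coordinate at least $1/p$, say at $g_a$. Round its other coordinates down to multiples of $\delta_0/p^2$, and add the total difference to the coordinate at $g_a$. This produces a point $b_a$ from a finite set. If $G_a=\emptyset$, put $b_a=0$. For each such choice define

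$$\Phi(s,t)=s_1b_1+s_2b_2+\sum_{g\in G_0}t_g\,g+p^{-2}\sum_{a=1}^2\ \sum_{g\in G_a\setminus\{g_a\}}t_g\,(g-g_a).$$

Let $I$ consist of the indices in the last sum, with $\sigma_g=s_a$ for $g\in G_a$.

The cones $\Phi(B(\delta_0))$ cover $K$ by construction. On $B(1)$ the coefficient of $g_a$ is at least $s_a(1/p-(p-1)/p^2)\ge0$, so $\Phi(B(1))\subset K$. The maps $\Phi(0,\cdot)$ are injections into $L$ and belong to a finite list independent of $\delta_0$. This gives $\alpha$ and $\beta$. □

## 4. Exact descriptions for coupling rank at most two

### 4.1. The main theorems

**Theorem 1**

Let $K\subset\mathbb R^p$ be a polyhedral cone, $\operatorname{codim}L\le2$, and $\kappa\ge1$. Then $K$ is a finite union of simplicial cones, with generator matrices $V_1,\dots,V_r$ depending only on $K,L,\kappa$, such that the following holds. If

$$\|z\|^2\le z^TMz\le\kappa\|z\|^2\quad\forall z\in L,$$

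then $M$ is nonnegative on $K$ iff all the matrices $V_i^TMV_i$ are SPN.

The matrices $M$ covered by this theorem need not form a bounded set, and they may have zeros in $K$.

**Theorem 2**

Let $K$ be a polyhedral cone, $\operatorname{codim}L\le2$, and $q$ any quadratic form on $L$. Then $\mathcal C(K,L,q)$ is SDR, with LMIs of order at most four. The same holds for the feasible set of every problem (2) of coupling rank at most two.

The proofs use duality. A matrix $Y$ satisfying the relaxed dual conditions splits into a part $X$ of rank at most two and a Schur complement $W$. The part $W$ contributes at least $\operatorname{tr}W$ to $\langle M,Y\rangle$. On a sufficiently thin cone, we round $X$ to a sum of matrices $zz^T$, with $z$ in the index cone, at a cost no greater than this contribution.

### 4.2. Certificates on standard cones

For linear forms $F,G$ on $\mathbb R^{2+m}$ and a symmetric matrix $X$, write $X(F,G)=F^TXG$. Thus $(zz^T)(F,G)=F(z)G(z)$.

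Let $\mathcal F(\delta)$ consist of the forms $t_l$, $1\le l\le m$, and $\delta\sigma_l-t_l$, $l\in I$. We call $l$ the *index* of these forms. Given numbers $h_l$, we write $h_F=h_l$ when $F$ has index $l$.

**Proposition 1**

Let $\delta>0$, $\varepsilon\ge0$ and $h_1,\dots,h_m\ge0$. Let $X\succeq0$ have rank at most two and satisfy $X(s_1,s_1)+X(s_2,s_2)>0$. Suppose that

(A) $X(s_1,s_2)\ge0$, and $X(s_a,F)\ge0$ for $a=1,2$ and $F\in\mathcal F(\delta)$;

(B) $X(F,G)\ge-h_Fh_G$ for $F,G\in\mathcal F(\delta)$;

(C) $h_l^2\le\varepsilon$ for all $l$, and $h_l^2\le\delta X(t_l,\sigma_l)$ for $l\in I$.

Then there is $E\succeq0$, with zero rows $s_1,s_2$ and $\operatorname{tr}E\le m5^m\varepsilon$, such that $X+E$ is a finite sum of matrices $zz^T$ with $z\in B(4\cdot10^m\delta)$.

This is a quantitative extension of the classical fact that a doubly nonnegative matrix of rank two is completely positive [4]. The correction leaves the rows $s_1,s_2$ unchanged, which matters because we have no bound on these rows of $M$. The proof is in the Appendix.

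**Lemma 3**

Let $\kappa\ge1$, and let $\delta_0>0$ be sufficiently small in terms of $m$ and $\kappa$. Then $B(\delta_0)$ is a finite union of polyhedral cones, called cells, with the following property. Suppose that a quadratic form $f$ is nonnegative on $B(1)$ and

$$f(0,t)=\|t\|^2+\sum_{i=1}^r\ell_i(t)^2\le\kappa\|t\|^2,\tag{4}$$

where $r\ge1$ and the $\ell_i$ are linear forms, possibly zero. Then, for every cell $Q$,

$$f=\sum_aF_aG_a+\sum_{j\le l}P_{jl}(s_1,s_2,t_j,t_l)+\sum_{i=1}^rR_i(s_1,s_2,\ell_i(t)),\tag{5}$$

where the linear forms $F_a,G_a$ are nonnegative on $Q$, and the quadratic forms $P_{jl},R_i$ are positive semidefinite.

*Proof.* Put

$$\delta=\tfrac14\,10^{-m},\qquad\eta=\frac1{\kappa(m+1)5^m},$$

and take $\delta_0\le\eta\delta$ and an integer $N\ge1/\eta$. The cells are the closed full-dimensional pieces into which $B(\delta_0)$ is cut by the hyperplanes

$$NF=iG,\qquad F,G\in\mathcal F(\delta),\quad F\ne G,\quad i=1,\dots,N.$$

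Fix a cell $Q$. The right-hand sides of (5) form a sum of finitely many closed convex cones. This sum is closed, since all the summands lie in the pointed closed cone of forms nonnegative on $Q$. Let $M$ be the matrix of $f$. By separation, it suffices to show that $\langle M,Y\rangle\ge0$ for every symmetric $Y$ such that

- $Y(F,G)\ge0$ whenever $F,G\ge0$ on $Q$;
- $Y$ is positive semidefinite on every $\operatorname{span}\{s_1,s_2,t_j,t_l\}$ and every $\operatorname{span}\{s_1,s_2,\ell_i\}$.

Put $X=Y_{\cdot s}Y_{ss}^+Y_{s\cdot}$ and $W=Y-X$, where $+$ denotes the pseudoinverse. Then $X\succeq0$, $\operatorname{rank}X\le2$, and $W$ has zero rows $s_1,s_2$.

On each of the spans above, $Y$ is the Gram form of vectors $Z_F$ depending linearly on $F$. There, $X$ is the Gram form of their projections $\hat Z_F$ onto $\operatorname{span}\{Z_{s_1},Z_{s_2}\}$, and $W$ is the Gram form of the remainders. Set

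$$\omega_l=W(t_l,t_l)^{1/2},\qquad\tau=\operatorname{tr}W=\sum_l\omega_l^2.$$

It follows that $W(\ell_i,\ell_i)\ge0$ and

$$X(F,G)\ge-W(F,G)\ge-\omega_F\omega_G,\qquad F,G\in\mathcal F(\delta).\tag{6}$$

The cuts give a second estimate. Let $F\ne G$ belong to $\mathcal F(\delta)$. After interchanging them if necessary, $iG\le NF\le(i+1)G$ on $Q$ for some $i\ge0$. Put $e=1/(2N)$ and $b=(2i+1)e$. The inequality $Y(F-(b-e)G,\,(b+e)G-F)\ge0$ says that $\|Z_F-bZ_G\|\le e\|Z_G\|$. With $y=\|\hat Z_G\|$, we obtain

$$X(F,G)\ge by^2-ey\sqrt{y^2+\omega_G^2}\ge-ey\Big(\sqrt{y^2+\omega_G^2}-y\Big)\ge-\tfrac12e\,\omega_G^2\ge-\eta\tau.\tag{7}$$

For $l\in I$ put $\mu_l=X(t_l,\sigma_l)=Y(t_l,\sigma_l)$. Since $0\le t_l\le\delta_0\sigma_l$ on $Q$,

$$\omega_l^2\le Y(t_l,t_l)\le\delta_0\mu_l\le\eta\delta\mu_l.$$

Define $h_l^2=\eta\tau$ for $l\notin I$ and $h_l^2=\min\{\eta\tau,\delta\mu_l\}$ for $l\in I$. Then $\omega_l\le h_l/\sqrt\eta$ for every $l$. If $h_l^2<\eta\tau$, then even $\omega_l\le\sqrt\eta\,h_l$.

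Condition (B) is trivial for $F=G$. For $F\neq G$, it follows from (7) when $h_F^2=h_G^2=\eta\tau$, and from (6) otherwise. Condition (A) holds because $X$ and $Y$ have the same rows $s_1,s_2$. Condition (C) holds with $\varepsilon=\eta\tau$.

Proposition 1 now gives $E\succeq0$ with zero rows $s_1,s_2$, $\operatorname{tr}E\le\tau/\kappa$ and $\langle M,X+E\rangle\ge0$. If $Y_{ss}=0$, then $X=0$ and we take $E=0$ instead. By (4),

$$\langle M,Y\rangle=\langle M,X+E\rangle-\langle M,E\rangle+\langle M,W\rangle\ge-\kappa\operatorname{tr}E+\tau+\sum_iW(\ell_i,\ell_i)\ge0.\qquad\square$$

### 4.3. Proofs of the theorems

*Proof of Theorem 1.* Take $\alpha,\beta$ from Lemma 2. Choose $\delta_0$ small enough for Lemma 3 with the constant $\kappa\beta^2/\alpha^2$ and all $m\le p$. Then take the maps $\Phi$ for this $\delta_0$.

If $M$ is nonnegative on $K$, Lemma 3 applies to $f=\alpha^{-2}\Phi^TM\Phi$. Let the columns of $V'$ generate a cell, and put $V=\Phi V'$. By (5), the matrix $V^TMV$ is SPN. The cones generated by these matrices $V$ have union $K$ and do not depend on $M$.

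Replace each $V$ by all its submatrices with linearly independent columns. The cones become simplicial and still cover $K$, and the SPN property passes to principal submatrices. The converse implication holds because SPN matrices are copositive. □

*Proof of Theorem 2.* We may suppose that $K$ is pointed. We may also suppose that $q\ge0$ on $K\cap L$, since otherwise the set is empty. By Lemma 1, it suffices to describe nonnegativity on one regular face $\Gamma$. Passing to $\operatorname{span}\Gamma$, where $L\cap\operatorname{span}\Gamma$ has codimension at most two, we may suppose that $q$ is positive definite.

After scaling, choose the maps $\Phi$ and the cells as in the previous proof. The forms $\ell_i$ in (4) can now be fixed in terms of $q$ and $\Phi$. The matrix $M$ is nonnegative on $\Gamma$ iff $\alpha^{-2}\Phi^TM\Phi$ has a decomposition (5) for every $\Phi$ and every cell.

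The first sum in (5) is a nonnegative combination of products of the facet forms of the cell. So (5) is a system of linear equations in $M$, nonnegative scalars, and positive semidefinite matrices of order at most four. □

We close the section with three remarks.

1. The covering in Theorem 1 cannot be omitted. The Horn matrix (see [7, Example 3.4]) is copositive of order five and has three positive eigenvalues, but it is not SPN.
2. By Theorem 2, problem (2) of coupling rank at most two is an SDP problem. Hence Ramana's exact dual [15], which needs no constraint qualification, applies to it.
3. We do not claim a small number of LMIs. Coupling rank one already includes the minimization of an arbitrary quadratic function over a polytope, which is NP-hard.

## 5. Coupling rank three and higher

### 5.1. Nonexistence of a semidefinite description

**Theorem 3**

Let $L=\{z\in\mathbb R^5:z_1=z_2=z_3=0\}$, let $D$ be positive definite on $L$, and let $K$ be a polyhedral cone with

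$$\{z:\ z_1\ge z_2\ge\dots\ge z_5\ge0\}\subset K\subset\mathbb R^5_+.$$

Then $\mathcal C(K,L,D)$ is not SDR. In particular, $\mathcal C_3(D,\mathbb R^2_+)$ is not SDR.

The use of Hahn series and of sums of squares with fractional exponents comes from [7]. The argument there rescales all five variables independently, which is impossible once $D$ is fixed. We use a limit on a hyperplane instead, and this requires a different obstruction.

The first of two lemmas is known [11, 17]. We include its proof.

**Lemma 4**

Let $\mathcal C$ be a nonempty SDR set.

(i) The affine functions that are nonnegative on $\mathcal C$ form an SDR set.

(ii) Suppose that $\mathcal C$ consists of quadratic forms nonnegative on a polyhedral cone $K$. Then there are semialgebraic functions $u_1,\dots,u_r$ on $K$ such that every $f\in\mathcal C$ is, on $K$, a sum of $r$ squares of linear combinations of them.

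*Proof.* Write $\mathcal C=\{M(y):A(y)\succeq0\}$ with affine maps $M$ and $A$. Restrict $y$ to the affine hull of the solution set, and remove the common kernel of the matrices $A(y)$. The LMI is then strictly feasible. Append a diagonal entry $1$ to $A$.

By SDP duality, an affine function of $y$ is nonnegative on the solution set iff it equals $\langle A(y),Z\rangle$ for some $Z\succeq0$. This proves (i).

For (ii), choose $Z(z)\succeq0$ semialgebraically so that $z^TM(y)z=\langle A(y),Z(z)\rangle$. For feasible $y$, this is the sum of the squared entries of $A(y)^{1/2}Z(z)^{1/2}$. Take the entries of $Z(z)^{1/2}$ as the $u_j$. □

A *generalized polynomial* is a finite real combination of monomials with rational, possibly negative, exponents. Put

$$\Omega=\{\zeta\in\mathbb R^5:\ \zeta>0,\ \zeta_1+\zeta_2=\zeta_3+\zeta_4\}.$$

**Lemma 5**

For no $\lambda\in\mathbb R$ does the form

$$g(\zeta)=\lambda\zeta_5^2+\zeta_1\zeta_4-2(\zeta_1-\zeta_3)\zeta_5$$

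agree on $\Omega$ with a sum of squares of generalized polynomials.

*Proof.* Suppose that $g=\sum_i p_i^2$ on $\Omega$. Substitute $\zeta_j=y_j^d$, with $d$ even, so that the $p_i$ become Laurent polynomials in $y$. Put $\Lambda=y_1^d+y_2^d-y_3^d-y_4^d$.

The polynomial $\Lambda$ and the four trinomials obtained by deleting one of its terms are irreducible. The positive zeros of each form a nonempty smooth real hypersurface. Hence a polynomial that vanishes at all positive zeros of one of them is divisible by it.

Let $p$ be one of the $p_i$, so that $p^2\le g$ on $\Omega$. Write $p=P/y^a$ with a polynomial $P$ and $a\in\mathbb Z^5_+$, and suppose that $a_j>0$. Every zero of $\Lambda$ with $y_j=0$ and the other coordinates positive is a limit of positive zeros of $\Lambda$. Since $p$ stays bounded, $P$ vanishes at such a point. Thus $P=\Lambda P_1+y_jP_2$, and we can decrease $a_j$ without changing $p$ on $\Omega$. So we may suppose that $p$ is a polynomial.

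The inequality $p(\tau y)^2\le\tau^{2d}g(y)$, $\tau>0$, shows that the homogeneous components of degree other than $d$ vanish on $\Omega$. We discard them. Subtracting a multiple of $\Lambda$, we may also suppose that $y_2^d$ does not occur in $p$.

We claim that every monomial of $p$ has degree at least $d/2$ in $(y_1,y_5)$. Otherwise let $p_*\neq0$ be the part of $p$ of least degree $j<d/2$ in these variables. For positive $y$ with $y_2^d=y_3^d+y_4^d$, consider the positive zeros

$$\big(\tau y_1,\ (y_2^d-\tau^dy_1^d)^{1/d},\ y_3,\ y_4,\ \tau y_5\big),\qquad\tau\downarrow0,$$

of $\Lambda$. Along this curve $g=O(\tau^d)$ and $p=\tau^j(p_*(y)+o(1))$, so $p_*(y)=0$. Hence $p_*$ is a constant multiple of $y_2^d-y_3^d-y_4^d$. This is impossible, since $y_2^d$ does not occur.

The same argument, with the trinomial $y_1^d+y_2^d-y_3^d$, shows that every monomial of $p$ has degree at least $d/2$ in $(y_4,y_5)$.

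We now have a polynomial identity $\sum_ip_i^2=g+\Lambda A$, where $A$ is homogeneous of degree $d$. Every monomial of $\Lambda A$ has degree at least $d$ in $(y_1,y_5)$, and also in $(y_4,y_5)$. The least degree in a group of variables is additive under multiplication, and for $\Lambda$ it is zero in both groups. Therefore $A=\nu y_5^d$ for some $\nu\in\mathbb R$.

Setting $y_2=y_3=0$ in the identity gives

$$\lambda\zeta_5^2+\zeta_1\zeta_4+\big((\nu-2)\zeta_1-\nu\zeta_4\big)\zeta_5\ge0\quad\text{for all }\zeta_1,\zeta_4,\zeta_5\ge0.$$

For small $\zeta_5$, the choice $\zeta_4=0$ gives $\nu\ge2$, and the choice $\zeta_1=0$ gives $\nu\le0$. This is a contradiction. □

*Proof of Theorem 3.* Write $z=(s_1,s_2,s_3,t_1,t_2)$. After a positive rescaling of $t_1,t_2$, we have $D=\phi^2+t_2^2$ with $\phi=t_1+\rho t_2$. The cone $K$ still lies in $\mathbb R^5_+$ and contains all positive points with sufficiently small ratios $z_{i+1}/z_i$.

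For small $\theta>0$ put $c=\sqrt{1-\theta^2}$ and $\theta'=\theta-(1-c)\rho>0$. Define

$$\psi=c\phi+\theta t_2,\qquad\chi=\phi+\theta't_2=\psi+(1-c)t_1,\qquad\ell=s_1+s_2-s_3,$$

$$f_\theta=\ell^2+D-2(s_1\psi+s_2\phi-s_3\chi).$$

At a point of $\mathbb R^5_+$ let $\mu=\max\{\phi,\psi\}$. Then $\mu^2\le D$ and $\chi\ge\mu$, so $f_\theta\ge(\ell-\mu)^2\ge0$. Hence $f_\theta$ belongs to $\mathcal C(K,L,D)$, and so does every form obtained from it by a positive rescaling of $s_1,s_2,s_3$. Expanding,

$$f_\theta=(\ell-\phi)^2+t_2^2+2(1-c)s_1t_1-2\theta'(s_1-s_3)t_2.\tag{8}$$

Suppose that $\mathcal C(K,L,D)$ is SDR, and take $u_1,\dots,u_r$ from Lemma 4.

Order the group $\mathbb Q^5$ lexicographically so that $0<e_1<\dots<e_5$. Let $\mathbb H$ be the field of Hahn series $\sum_{a\in\mathbb Q^5}c_a\epsilon^a$ with real coefficients and well-ordered support. It is real closed [1]. Put $\epsilon_i=\epsilon^{e_i}$, so that the ratios $\epsilon_{i+1}/\epsilon_i$ are positive infinitesimals. By the Tarski transfer principle [6], the functions $u_j$ and the conclusion of Lemma 4(ii) extend to $\mathbb H$.

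Take $\theta=\epsilon_5/\epsilon_4$, and let $\tilde f$ be $f_\theta$ with $s_i$ replaced by $(\epsilon_4/\epsilon_i)s_i$. Then

$$\tilde f=\sum_i\Big(\sum_jb_{ij}u_j\Big)^2,\qquad b_{ij}\in\mathbb H.\tag{9}$$

We evaluate this at the points $\zeta\epsilon=(\zeta_1\epsilon_1,\dots,\zeta_5\epsilon_5)$, $\zeta\in\Omega$, which lie in the extension of $K$. By (8),

$$\tilde f(\zeta\epsilon)=\epsilon_4^2f_\theta(\zeta_1,\zeta_2,\zeta_3,\zeta_4,\theta\zeta_5)=\epsilon_5^2\big(g(\zeta)+\text{an infinitesimal}\big),\tag{10}$$

where $g$ is the form of Lemma 5 with $\lambda=1+\rho^2$.

The map $\sum c_a\epsilon^a\mapsto\sum c_a\zeta^a\epsilon^a$ is an automorphism of the ordered field $\mathbb H$ that fixes $\mathbb R$. It therefore commutes with the $u_j$. Hence $u_j(\zeta\epsilon)=\sum_ac_{ja}\zeta^a\epsilon^a$, with coefficients $c_{ja}$ independent of $\zeta$.

The sum of two well-ordered supports is well-ordered, and each coefficient of a product of Hahn series is a finite sum. Consequently,

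$$\sum_jb_{ij}u_j(\zeta\epsilon)=\sum_ap_{ia}(\zeta)\,\epsilon^a,$$

where the $p_{ia}$ are generalized polynomials and $a$ runs over a well-ordered set independent of $\zeta$.

Let $a$ be the least exponent for which some $p_{ia}$ is not identically zero on $\Omega$. Since $g$ is not identically zero on $\Omega$, comparison of (9) and (10) gives $a=e_5$ and $g=\sum_ip_{ia}^2$ on $\Omega$. This contradicts Lemma 5. □

### 5.2. Classification for a prescribed principal block

Let $T$ be a pointed polyhedral cone. If $D$ is negative somewhere on $T$, then $\mathcal C_k(D,T)$ is empty. Otherwise let $\pi(D,T)\ge0$ be the largest dimension of a face of $T$ on whose span $D$ is positive definite. For $T=\mathbb R^m_+$, this is the largest order of a positive definite principal submatrix of $D$.

**Theorem 4**

Let $T$ be a pointed polyhedral cone, $D\ge0$ on $T$, and $k\ge1$. Then $\mathcal C_k(D,T)$ is SDR iff

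$$k\le2\qquad\text{or}\qquad k+\pi(D,T)\le4.$$

*Proof. Sufficiency.* For $k\le2$, apply Theorem 2. If $k+\pi(D,T)\le4$, all regular faces of $\mathbb R^k_+\times T$ have dimension at most four. Cover them by simplicial cones, and apply Lemma 1 and the fact that copositive matrices of order at most four are SPN [8].

*Necessity.* Let $\Gamma$ be a face of $T$ such that $D_\Gamma:=D|_{\operatorname{span}\Gamma}$ is positive definite. We first show that restriction maps $\mathcal C_k(D,T)$ onto $\mathcal C_k(D_\Gamma,\Gamma)$.

Extend a form in the latter set arbitrarily to a form $f$ with $f(0,\cdot)=D$. Choose a linear form $\ell\ge0$ on $T$ that vanishes on $T$ exactly at the points of $\Gamma$. Grouping generators, write each $t\in T$ as $t'+t''$ with $t'\in\Gamma$, $t''\in T$ and $\|t''\|\le\text{const}\cdot\ell(t)$. For $s\ge0$ put $|s|=\sum_is_i$.

Since $D_\Gamma$ is positive definite, there is $\omega$ such that $f(s,t)>0$ whenever $\|t'\|>\omega\max\{|s|,\ell(t)\}$. Two cases remain.

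- If $\|t'\|\le\omega|s|$, expand $f$ at $(s,t')+(0,t'')$.
- If $\|t'\|\le\omega\ell(t)$, expand $f$ at $(s,0)+(0,t)$.

In each case the two pure terms are nonnegative, and the mixed term is at least $-N|s|\ell(t)$ for a constant $N$. Thus $f+N|s|\ell(t)$ is the required extension.

Now let $k\ge3$ and $k+\pi(D,T)\ge5$. Choose $\Gamma$ as above of dimension $j=\max\{0,5-k\}\le2$. It is linearly isomorphic to $\mathbb R^j_+$. If $\mathcal C_k(D,T)$ were SDR, then $\mathcal C_k(D_\Gamma,\mathbb R^j_+)$ would be SDR.

Delete free rows and columns until the order is five. Then fix the remaining free entries of the last $2\times2$ block so that this block is positive definite. The resulting set would be SDR, contrary to Theorem 3. □

## 6. Examples

**Example 1.** Consider the constraint

$$r(\xi)\ge\sum_{l=1}^m\max\{0,a_l(\xi)\}^2\quad\forall\xi\in\Delta,\tag{11}$$

where $\Delta$ is a simplex of dimension $k-1$. The decision variables are the coefficients of the quadratic polynomial $r$ and of the affine functions $a_l$. In particular, the breakpoints are not fixed.

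Constraint (11) says that $r(\xi)-2\sum_lt_la_l(\xi)+\|t\|^2\ge0$ for all $\xi\in\Delta$ and $t\ge0$. In barycentric coordinates, its feasible set is affinely isomorphic to $\mathcal C_k(I_m,\mathbb R^m_+)$.

By Theorem 4, on an interval (11) has an exact semidefinite description for every $m$. On a triangle it has one for $m=1$, and none for $m\ge2$.

**Example 2.** Let the data $c,A$ in (1) depend affinely on a parameter $\xi\in[0,1]$. Let $\rho$ be a quadratic polynomial in $\xi$ with variable coefficients, and require (1) for all $\xi$.

With $s=(1-\xi,\xi)$, this is a constraint of coupling rank at most two on $\mathbb R^2_+\times T$. By Theorem 2 it is SDR for every $D$ and every polyhedral cone $T$. Example 1 shows that with two parameters this can fail, even for $D=I_2$ and $T=\mathbb R^2_+$.

**Example 3.** Let $P$ be a polytope, $q$ any quadratic function, and $\sigma$ a linear function. Then

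$$\mathcal H=\operatorname{conv}\{(y,\ \sigma(y)\,y,\ q(y)):\ y\in P\}$$

is SDR. Compared with the convex hull of the graph of $q$, which is covered by [16], all the products $\sigma(y)y_i$ are convexified simultaneously.

Indeed, consider the triples $(a_0,a,b)$ such that $q(y)+a_0+a^Ty+\sigma(y)\,b^Ty\ge0$ on $P$. After homogenization this constraint has coupling rank at most two, so the triples form an SDR set.

Let $\mathcal H^+$ and $\mathcal H^-$ be obtained from $\mathcal H$ by allowing the last coordinate to increase and to decrease, respectively. A point $(y,w,r)$ lies in $\mathcal H^+$ iff $r+a_0+a^Ty+b^Tw\ge0$ for all these triples. So $\mathcal H^+$ is SDR by Lemma 4(i). The same holds for $\mathcal H^-$, and $\mathcal H=\mathcal H^+\cap\mathcal H^-$.

With two multipliers the statement fails. The set

$$\operatorname{conv}\{(y,\ y_1y,\ y_2y,\ y_3^2+y_4^2):\ y\in[0,1]^4\}$$

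is not SDR. Otherwise Lemma 4(i) would contradict Theorem 3 for the cone over $[0,1]^4$.

## 7. Conclusion

We considered constraints that are affine in the decision variable and quadratic in an index running over a polyhedral cone. Two is the largest coupling rank that guarantees an exact semidefinite description of such a constraint. At that rank, LMIs of order four suffice in every dimension. For a prescribed principal block on a pointed polyhedral cone, Theorem 4 decides every case.

The results describe feasible sets and do not assert that optimal values are attained. Two quantitative questions remain: how many LMIs are needed in Theorem 2, and whether their order can be lowered to three. Lower bounds for the order of LMIs are studied in [3].

## Appendix

*Proof of Proposition 1.* We use induction on $m$. Put $\gamma=4\delta$ and $\mu_l=X(t_l,\sigma_l)$, $l\in I$. Condition (B) for the two forms of index $l$, together with (C), gives

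$$X(t_l,t_l)\le2\delta\mu_l,\qquad l\in I.\tag{12}$$

Increasing $\delta$ only adds nonnegative multiples of $s_1,s_2$ to the forms in $\mathcal F(\delta)$. By (A), this preserves both (A) and (B). In particular, they hold for $\mathcal F(\gamma)$.

**Choice of a frame.** Write $X$ as the Gram form of vectors in a plane. By (A), the vectors of the forms in $\{s_1,s_2\}\cup\mathcal F(\gamma)$ lie in a closed half-plane, because the vector of $s_1$ or of $s_2$ is nonzero. Let $A$ be one of these forms whose vector is nonzero and first in angular order.

Take the first axis along this vector, and orient the second axis so that all the vectors have a nonnegative second coordinate. Then

$$X=uu^T+vv^T,\qquad v\in B(\gamma),\qquad A(v)=0<A(u).$$

Since $X(A,F)=A(u)F(u)$, condition (A) gives $s_1(u),s_2(u)\ge0$.

If $u\in B(\gamma)$, take $E=0$. This covers $m=0$. Otherwise $X(A,F)<0$ for some $F\in\mathcal F(\gamma)$. By (A) and (B), the form $A$ then belongs to $\mathcal F(\gamma)$, and its index $j$ satisfies $h_j>0$.

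**One elimination step.** Define $\varphi\in(0,\pi/2)$ by $\tan\varphi=h_j/A(u)$. For a vector $d=(0,0,d_1,\dots,d_m)$, put

$$z=u\cos\varphi+d\sin\varphi,\qquad w=u\sin\varphi-d\cos\varphi,$$

$$X'=vv^T+ww^T=X+dd^T-zz^T.\tag{13}$$

The coordinates $s_1,s_2$ of $z$ and $w$ are nonnegative. For $l\in I$ put

$$\mu_l'=X'(t_l,\sigma_l)=\mu_l-t_l(z)\sigma_l(z),\qquad\nu_l=\frac{h_l^2}{2\delta}\le\frac{\mu_l}2.$$

Call $l$ *removable* if $t_l$ vanishes at both $v$ and $w$, or if $l\in I$ and some form $t_l-\rho\sigma_l$ with $0\le\rho\le\gamma$ does. We choose each $d_l$ so that

(a) $|d_l|\le2h_l$;

(b) $t_l(z)\ge0$, and $t_l(z)\le2\gamma\sigma_l(z)$ if $l\in I$;

(c) each $F\in\mathcal F(\gamma)$ of index $l$ satisfies $F(w)\ge0$ or $F(z)=0$;

(d) if $l\in I$, then $l$ is removable or $\mu_l'\ge\nu_l$.

*Case 1: $l=j$.* Choose $d_j$ so that $A(d)=h_j$. Then $A(w)=0$ and $A(z)>0$, so $j$ is removable.

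If $j\in I$, let $A'=\gamma\sigma_j-A$ be the other form of index $j$. Clearly $A'(w)\ge0$. Since $X'(A,A')=0$, relations (12), (13) and (C) give

$$A(z)A'(z)=X(A,A')-h_j^2=\gamma\mu_j-X(t_j,t_j)-h_j^2\ge0.$$

Thus (a)–(d) hold.

*Case 2: $l\ne j$, and $F(u)<0$ for a form $F\in\mathcal F(\gamma)$ of index $l$.* Choose $d_l$ so that $F(z)=0$. Then

$$|d_l|=-F(u)\cot\varphi=-X(A,F)/h_j\le h_l,\qquad F(w)=F(u)/\sin\varphi<0.$$

If $l\in I$, the other form $\gamma\sigma_l-F$ is nonnegative at $z$ and $w$. This proves (a)–(c).

For (d), if $F=t_l$, then $\mu_l'=\mu_l$. If $F=\gamma\sigma_l-t_l$, then $t_l(u)>\gamma\sigma_l(u)\ge0$, and (12) gives

$$\mu_l-\mu_l'=\gamma\sigma_l(z)^2\le t_l(u)^2/\gamma\le\mu_l/2.$$

*Case 3: $l\ne j$, $l\notin I$, and $t_l(u)\ge0$.* Take $d_l=0$.

*Case 4: $l\ne j$, $l\in I$, and $0\le t_l(u)\le\gamma\sigma_l(u)$.* We omit the index $l$ from $t_l,\sigma_l,\mu_l,\nu_l$. Write $t(u)=\rho_u\sigma(u)$ and $t(v)=\rho_v\sigma(v)$ with $\rho_u,\rho_v\in[0,\gamma]$. For $\rho\in[0,\gamma]$, the choice $d_l=(\rho_u-\rho)\sigma(w)/\cos\varphi$ gives

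$$t(w)=\rho\sigma(w),\qquad\mu_l'=\mu'(\rho):=t(v)\sigma(v)+\rho\,\sigma(w)^2.$$

So (c) holds for every such $\rho$. If $\mu'(\rho_u)\ge\nu$, take $\rho=\rho_u$, that is, $d_l=0$.

Suppose that $\mu'(\rho_u)<\nu$. Then

$$t(u)\sigma(u)\cos^2\varphi=\mu-\mu'(\rho_u)>\mu/2.$$

Since $t(u)\sigma(u)\le\mu$, it follows that $\cos^2\varphi>1/2$. The same inequality gives $\mu<2\gamma\sigma(z)^2$.

If $\mu'(\rho_v)\le\nu$, take $\rho=\rho_v$, which makes $l$ removable. Otherwise take $\rho$ between $\rho_u$ and $\rho_v$ with $\mu'(\rho)=\nu$. Either choice gives (d).

Both $\rho\,\sigma(w)^2$ and $\rho_u\sigma(w)^2$ lie in $[0,\nu]$. Hence

$$d_l^2\le2\gamma\,|\rho_u-\rho|\,\sigma(w)^2\le2\gamma\nu=4h_l^2,$$

which is (a). Finally, $t(z)\sigma(z)=\mu-\mu'(\rho)$ lies in $[0,\mu]$. Together with $\mu<2\gamma\sigma(z)^2$, this gives (b).

**The induction step.** By (b), $z\in B(8\delta)$. By (a), $\|d\|^2\le4m\varepsilon$.

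Let $F,G\in\{s_1,s_2\}\cup\mathcal F(\gamma)$. If $F(w),G(w)\ge0$, then $X'(F,G)\ge0$. Otherwise (c) and (13) give

$$X'(F,G)=X(F,G)+F(d)G(d).$$

Hence $X'$ satisfies (A) and (B) for $\mathcal F(\gamma)$, and therefore for $\mathcal F(10\delta)$, with $h_l'=\sqrt5\,h_l$. Also $X'(s_a,s_a)\ge X(s_a,s_a)\sin^2\varphi$. By (d), we have $h_l'^2\le10\delta\mu_l'$ for every $l\in I$ that is not removable.

Delete all removable coordinates, of which $j$ is one. The remaining principal submatrix $X''$ of $X'$ satisfies the hypotheses with $10\delta$ and $5\varepsilon$. Let $E''$ be the matrix provided for it by induction.

Let $J$ be the linear map that restores each deleted coordinate as $0$ or as the corresponding $\rho\sigma_l$. Then $X'=JX''J^T$. Since $E''$ has zero rows $s_1,s_2$, so does $JE''J^T$, and the two matrices have the same trace. Put $E=dd^T+JE''J^T$. Then

$$X+E=zz^T+J(X''+E'')J^T$$

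is a sum of matrices $yy^T$ with $y\in B(4\cdot10^m\delta)$, and

$$\operatorname{tr}E\le4m\varepsilon+(m-1)5^m\varepsilon\le m5^m\varepsilon.\qquad\square$$
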